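\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}

\title{The Equilibrium Frontier and Fair Sharing Rules\\ in Virtual Renewable Energy Communities\\ with Gradual Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which divisions of the gains of a virtual Renewable Energy Community (REC) are self-enforcing when its members can invest at any time. The REC has two or more heterogeneous investors and any number of pure consumers, and each member receives a constant share of the self-consumption incentive. Demand is a geometric Brownian motion. Capacities are irreversible, interchangeable and unbounded, with constant net unit costs. Members use pure strategies and observe each other with a lag.

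For every sharing rule, we obtain explicitly the Pareto frontier of the subgame-perfect payoffs in the limit of a vanishing lag. On the frontier, capacity is proportional to the running maximum of demand, and no member builds a larger fraction of a unit than its stand-alone shadow price. The efficient payoffs are exactly the core of a convex game. Any other point of the frontier involves over-investment.

For a coordinator who selects both the shares and the equilibrium, Nash bargaining then reduces to a one-parameter family of concave programs. We also find in closed form the fraction of the first-best surplus that must be left to the members who build. This bound is attained when enough members have the lowest cost.
\end{abstract}

\section{Introduction}

Renewable Energy Communities allow households and small firms to produce and consume electricity together. Under the virtual framework adopted in Italy, a central authority pays the community a tariff on its \textit{self-consumption}, which is the smaller of its total generation and its total demand in each hour. The members decide how to divide this incentive, and each of them decides how much capacity to install.

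Awerkin, Falbo and Vargiolu \cite{AFV} show that these two decisions must be studied together. In their model, a coordinator fixes constant shares by Nash bargaining, and then a household and a biogas producer invest once and simultaneously. They question the cooperative solutions that prevail in the literature, because a member may profit from acting strategically while the others cooperate.

With constant shares, capacity is a public good: its builder pays the whole cost and collects only a part of the incentive. If investment takes place only once, a large community with equal shares builds nothing that needs the incentive to be profitable. Real communities, however, add plants over the years, and their members can see what the others have built. A member can then make its next installation conditional on theirs. Such agreements have limits, since a plant cannot be withdrawn and a member who stops building keeps its share.

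To choose a fair sharing rule, the coordinator must know these limits. Knowing one good equilibrium is not enough, because bargaining is about how much one member can be given at the expense of another. What is needed is the whole Pareto frontier of the equilibrium payoffs, for every sharing rule. We compute this frontier for the demand and the incentive of \cite{AFV}, assuming constant net costs, no capacity bounds and a vanishing observation lag.

Section 2 discusses the literature and our contribution. Section 3 treats a member who invests alone. Section 4 introduces the game, describes its frontier and turns to the coordinator. Section 5 gives numerical examples and Section 6 draws conclusions. Proofs are in the Appendix.

\section{Bibliography review}

Most studies of sharing within RECs use cooperative games. Abada, Ehrenmann and Lambin \cite{AEL} examine the stability of a community, and Moncecchi, Meneghello and Merlo \cite{MMM} divide the Italian incentive by the Shapley value. These works take agreements on investment to be binding. The model of \cite{AFV} drops this hypothesis, for two members and one investment date.

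Repeated irreversible contributions have been studied under certainty by Marx and Matthews \cite{MM}, Gale \cite{Gale}, Lockwood and Thomas \cite{LT}, and Battaglini, Nunnari and Palfrey \cite{BNP}. The idea that small steps sustain cooperation comes from this literature. The closest result to ours is due to Matthews \cite{M08,M13}. He shows that the limits of equilibrium paths lie in the \textit{undercore}, so that the efficient ones lie in the core. He obtains a converse for short periods when contributing nothing is dominant in the stage game, and shows that the converse does not hold in all games.

Under uncertainty, the problem becomes a game of singular control. Back and Paulsen \cite{BP} explain why feedback strategies are hard to define in such games. For this reason Ferrari, Riedel and Steg \cite{FRS} study public good contributions with open-loop strategies, and find free riding. Kwon \cite{Kwon} and Kim and Kwon \cite{KK} construct particular Markov equilibria for two players. These papers do not describe the frontier of the equilibrium payoffs.

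Several of our tools are known. We treat each unit of capacity as a separate option, as in Pindyck \cite{Pin}, and value it through the running maximum, as in Bank and El Karoui \cite{BEK} and Riedel and Su \cite{RS}. Our punishments have the stick-and-carrot form of Abreu \cite{Abreu}. Nondecreasing multipliers for participation constraints are standard in contract theory \cite{MaMa}. We also use the greedy description of submodular polytopes by Edmonds \cite{Ed} and Shapley \cite{Sh}.

\subsection{Main contribution}

All our results hold under Assumption \ref{Ass} and concern pure strategies. The main one is Theorem \ref{main}. It gives an explicit set $\K$ of payoff vectors with two properties. Every Nash equilibrium, at any observation lag, is weakly dominated by a point of $\K$. Every point of $\K$ is approached by subgame-perfect equilibria as the lag vanishes. Costs, shares and the number of members are arbitrary, and we allow members who would invest even alone.

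The answer differs from the deterministic one in two ways. The efficient payoffs form the core of a convex game, but this set can be strictly larger than the core of the usual cooperative game. Moreover, the frontier can contain inefficient points, and all of them have too much capacity.

We then return to the coordinator of \cite{AFV}, letting it select the equilibrium as well as the shares. Proposition \ref{upper} reduces its problem to finitely many variables. Theorem \ref{rent} identifies how much of the first-best surplus can go to members who build nothing, which matters for the energy poverty objective of the virtual framework. Proposition \ref{two} treats two members.

\section{Optimal individual investment over time}

The demand of the community is $D(t)=d\,e^{\mu_d t+\sigma_d W(t)}$, where $d>0$ and $W$ is a Brownian motion with its augmented filtration. The tariff $Z$ is paid until an independent exponential time with rate $\lambda$, and the interest rate is $r$. Nobody builds after the tariff expires, so expiry only raises the discount rate to $\rho:=r+\lambda$.

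\begin{assumption}\label{Ass}
We have $\sigma_d>0$ and $\rho>\max(0,\mu_d+\sigma_d^2/2)$. Capacity starts at zero, is irreversible and has no upper bound. Each unit generates one unit of power. Investor $i$ can install it at any time at a constant net cost $k_i>0$.
\end{assumption}

The net cost is the installation cost less the market value of the output. Thus $k_i=-g_i$ in the notation of \cite{AFV}, and we are in the case where the incentive is needed.

A \textit{plan} is an adapted, nondecreasing, right-continuous process $Y$ with $Y(0-)=0$. We set
\[
Q(Y):=\rho\,\E\int_0^\infty e^{-\rho t}\min(D(t),Y(t))\,dt,\qquad C(Y):=\E\int_{[0,\infty)}e^{-\rho t}\,dY(t).
\]
An investor with share $\beta_i$ who is the only one to build earns $k_i(z_iQ(Y)-C(Y))$, where
\[
z_i:=\frac{\beta_iZ}{\rho k_i}.
\]

Let $m>1$ and $-a<0$ be the roots of $\frac12\sigma_d^2x^2+\mu_dx=\rho$; they are $m_2$ and $m_1$ in \cite{AFV}. Let $T$ be an independent exponential time with rate $\rho$, and put $M_t:=\sup_{s\le t}D(s)/d$ and $M:=M_T$. For a bounded function $h$ we write $\bar h(x):=\E[h(x/M)]$.

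The Wiener--Hopf factorization for Brownian motion with drift \cite[Chapter 6]{Kyp} states that $\Prob(M>s)=s^{-m}$ for $s\ge1$, and that $D(T)/(dM)$ is independent of $M$ and exceeds $x$ with probability $\hat u(x):=(1-x^a)^+$. Hence
\begin{equation}\label{u}
u(x):=\Prob(D(T)>xd)=\E[\hat u(x/M)],\qquad u(x)=1-\frac{m}{m+a}\,x^a\quad\text{for }x\le1 .
\end{equation}

Under a plan $Y$, the unit $y$ is installed at time $\tau_y:=\inf\{t:Y(t)>y\}$. By Tonelli's theorem and the strong Markov property,
\begin{equation}\label{units}
Q(Y)=\int_0^\infty\E\big[e^{-\rho\tau_y}u(y/D(\tau_y))\big]dy,\qquad C(Y)=\int_0^\infty\E\big[e^{-\rho\tau_y}\big]dy .
\end{equation}
Discounted terms are always taken to be zero when the stopping time is infinite.

The \textit{threshold plan} with ratio $\kappa\in[0,1]$ is $Y(t)=\kappa dM_t$. We denote its installation times by $\tau^\kappa_y$. It installs the units $y<\kappa d$ at once. A later unit is installed when $y/D=\kappa$, with expected discount factor $(\kappa d/y)^m$. The discounted distribution of the ratios $y/D$ at installation is therefore the measure
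\[
\eta_\kappa:=d\cdot\Big(\mathrm{Leb}|_{[0,\kappa]}+\frac{\kappa}{m-1}\,\delta_\kappa\Big).
\]

\begin{lemma}\label{stop}
Let $h$ be bounded, continuous and nonincreasing on $[0,\infty)$. For a stopping time $\tau$ put $R_h(y,\tau):=\E[e^{-\rho\tau}\bar h(y/D(\tau))]$.
\begin{itemize}
\item[1.] $R_h(y,\tau)\le\E[h^+(y/(dM))]$. If $h\ge0$, then $R_h(y,\tau)$ is nonincreasing in $\tau$.
\item[2.] $R_h(y,\tau^\kappa_y)=\E[h(y/(dM));\,y/(dM)<\kappa]$.
\item[3.] $\int\bar h\,d\eta_\kappa=L\int_0^\kappa h(x)\,dx$, where $L:=dm/(m-1)$.
\end{itemize}
\end{lemma}

In particular, the values of $Q$ and $C$ for the threshold plan are
\begin{equation}\label{QC}
Q_\kappa=L\kappa\Big(1-\frac{\kappa^a}{1+a}\Big),\qquad C_\kappa=L\kappa .
\end{equation}
We also define
\begin{gather*}
\kappa(z):=\big((1-1/z)^+\big)^{1/a},\qquad V(z):=\frac{a}{1+a}\,L\,(z-1)\,\kappa(z),\qquad\kappa_i:=\kappa(z_i),\\
o_i(x):=\E\big[(z_i\hat u(x/M)-1)^+\big],\qquad p_i(x):=z_iu(x)-o_i(x)=\E\big[\min(z_i\hat u(x/M),1)\big].
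\end{gather*}

\begin{lemma}\label{alone}
The stand-alone value $S_i(d,y):=\sup_Y\{z_iQ(y+Y)-C(Y)\}$ is attained by keeping total capacity equal to $\max(y,\kappa_idM_t)$, and
\begin{equation}\label{S}
S_i(d,y)=z_i\int_0^yu(y'/d)\,dy'+\int_y^\infty o_i(y'/d)\,dy',\qquad S_i(d,0)=V(z_i).
\end{equation}
The function $p_i$ is continuous and positive, and it equals $1$ on $[0,\kappa_i)$. For $x>\kappa_i$ it is strictly decreasing, with
\begin{equation}\label{o}
o_i(x)=\frac{a\,(z_i-1)^+}{m+a}\Big(\frac{\kappa_i}{x}\Big)^m .
\end{equation}
\end{lemma}

\begin{remark}
By \eqref{S}, $\partial_yS_i(d,y)=p_i(y/d)$. Thus $p_i$ is the fraction of the cost of one more unit that member $i$ would pay if it expected no further help. We call it the \emph{stand-alone shadow price}.
\end{remark}

\section{A dynamic model for Virtual Renewable Energy Communities}

\subsection{Sharing rule and investment strategies}

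The REC has a set $N$ of $n$ members. A subset $I$ of at least two members can invest, and the others are pure consumers. A sharing rule is a vector $\beta$ of positive shares with sum one. If the investors follow plans $Y_i$ with sum $Y$, member $i$ gains
\begin{equation}\label{J}
J_i=\beta_i\frac Z\rho\,Q(Y)-k_iC(Y_i),
\end{equation}
where the last term is absent for pure consumers. For $A\subseteq I$ we write $z_A:=\sum_{i\in A}z_i$, and likewise for other vectors. We put $z:=z_I$ and $\kappa^*:=\kappa(z)$. By Lemma \ref{alone},
\begin{equation}\label{eff}
\sum_{i\in I}J_i/k_i=zQ(Y)-C(Y)\le V(z).
\end{equation}
We call a payoff vector \textit{efficient for $\beta$} if equality holds, as it does under the threshold plan $\kappa^*$. If all members invest at the same cost, this is the first best.

Members observe demand continuously. Past installations, with their dates, are published at the times $t_\ell=\ell\Delta$, where $\Delta>0$ is the \textit{lag}. A \textit{history} at $t_\ell$ consists of the demand on $[0,t_\ell]$ and all capacities on $[0,t_\ell)$. For each history, a \textit{strategy} prescribes the investor's capacity on the window $[t_\ell,t_{\ell+1})$. The prescription is a bounded, nondecreasing, right-continuous path that continues the past one. It is a Borel function of the history and of the demand in the window, and it does not anticipate demand.

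A strategy profile determines the plans uniquely, window by window. The same holds if one investor deviates to an arbitrary plan. The profile is a \textit{Nash equilibrium} if no such deviation is profitable. It is \textit{subgame perfect} if no deviation is profitable after any history. We denote by $\mathcal E(\beta)$ the set of limits of subgame-perfect payoff vectors along sequences $\Delta\to0$.

\subsection{Lower-level problem: the equilibrium frontier}

\subsubsection{Preliminary results}

A \textit{schedule} consists of a plan $Y$ with $C(Y)<\infty$ and jointly measurable random quotas $\alpha_i^y\ge0$ with $\sum_{i\in I}\alpha_i^y=1$. Here $\alpha_i^y$ is the fraction of unit $y$ that member $i$ builds. The payoffs of a schedule are given by \eqref{J}, with $C(Y_i)$ replaced by $c_i:=\int_0^\infty\E[e^{-\rho\tau_y}\alpha_i^y]\,dy$. We call the schedule \textit{acceptable} if
\begin{equation}\label{tail}
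\int_y^\infty\E\Big[e^{-\rho\tau_{y'}}\big(p_i(y'/D(\tau_{y'}))-\alpha_i^{y'}\big)\Big]dy'\ge0\qquad\text{for all }i\in I,\ y\ge0 .
\end{equation}

\begin{proposition}\label{nec}
For every $\Delta>0$, every Nash equilibrium has the same total capacity and the same payoffs as some acceptable schedule.
\end{proposition}

Condition \eqref{tail} lets a member exceed its shadow price now in return for relief later, and it allows arbitrary dependence on the path of demand. We will see that neither freedom helps on the frontier. For $\kappa\in(0,1]$ define
\begin{equation}\label{B}
f_\kappa(A):=\int\min(1,p_A)\,d\eta_\kappa,\qquad
\B_\kappa:=\{c\in\R^I:\ c_I=C_\kappa,\ c_A\le f_\kappa(A)\text{ for all }A\subseteq I\}.
\end{equation}
If $p_I(\kappa)<1$, then $f_\kappa(I)<C_\kappa$ and $\B_\kappa$ is empty. Otherwise $f_\kappa$ is submodular and $f_\kappa(I)=C_\kappa$. By \cite{Ed,Sh}, the set $\B_\kappa$ is then the convex hull of the marginal vectors of $f_\kappa$, one for each ordering of $I$. These vectors are the integrals against $\eta_\kappa$ of the \textit{greedy rules}
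\begin{equation}\label{greedy}
\alpha_i(x)=\min\Big(1,\sum_{j\preceq i}p_j(x)\Big)-\min\Big(1,\sum_{j\prec i}p_j(x)\Big).
\end{equation}
It follows that $c\in\B_\kappa$ if and only if $c=\int\alpha\,d\eta_\kappa$ for a continuous $\alpha$ such that
\begin{equation}\label{quota}
0\le\alpha_i(x)\le p_i(x),\qquad\sum_{i\in I}\alpha_i(x)=1\qquad\text{for }x\in[0,\kappa].
\end{equation}
The threshold plan with quotas $\alpha_i^y=\alpha_i(\min(y/d,\kappa))$ is then an acceptable schedule. Its payoffs are
\[
J_i(\kappa,c):=\beta_i\frac Z\rho\,Q_\kappa-k_ic_i ,
\]
again without the last term for pure consumers.

Suppose that $z>1$. Since $z_i\hat u(\kappa^*)=z_i/z<1$ and $M>1$ almost surely, we have $p_i(\kappa^*)>z_i/z$, so $p_I(\kappa^*)>1$. We can therefore define
\[
\bar\kappa:=\max\{\kappa\le1:\ p_I(\kappa)\ge1\}>\kappa^*,\qquad
\K:=\{J(\kappa,c):\ \kappa^*\le\kappa\le\bar\kappa,\ c\in\B_\kappa\}.
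\]
The set $\K$ is compact, because the marginal vectors are continuous in $\kappa$.

\begin{proposition}\label{dom}
Let $z>1$. The payoff vector of every acceptable schedule is, in each coordinate, at most some point of $\K$. Moreover, the schedule satisfies $Q(Y)\le Q_{\bar\kappa}$.
\end{proposition}

\subsubsection{Equilibria}

\begin{theorem}\label{main}
Let Assumption \ref{Ass} hold, and fix a sharing rule $\beta$. If $z\le1$, nothing is installed in any Nash equilibrium. If $z>1$, the following statements hold.
\begin{itemize}
\item[1.] For every $\Delta>0$ and every Nash equilibrium payoff $J$, there is $J'\in\K$ with $J_i\le J'_i$ for all $i\in N$.
\item[2.] For every $J\in\K$ and $\varepsilon>0$ there is $\Delta_0>0$ such that, for each $\Delta\le\Delta_0$, some subgame-perfect equilibrium has payoffs within $\varepsilon$ of $J$.
\end{itemize}
Consequently $\K\subseteq\mathcal E(\beta)\subseteq\K-\R^N_+$, and $\mathcal E(\beta)$ has the same Pareto frontier as $\K$.
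\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
When investment takes place only once, some capacity is built only if $\max_iz_i>1$. With gradual investment and a short lag, the condition becomes $\sum_iz_i>1$. The community can then sustain ratios up to $\bar\kappa$, where the shadow prices cease to cover one unit or capacity reaches peak demand. By Propositions \ref{nec} and \ref{dom}, no equilibrium produces more self-consumption than this plan.
\end{remark}

We can now compare the strategic and the cooperative approaches. Payoffs are measured in units of capacity, that is, as $J_i/k_i$. A coalition $A$ that keeps its shares and receives no help can obtain $V(z_A)$ in total.

\begin{corollary}\label{core}
Let $z>1$. The vectors $(J_i/k_i)_{i\in I}$, with $J\in\mathcal E(\beta)$ efficient for $\beta$, form exactly the core of the convex game
\[
v(A):=\sum_{i\in A}V(z_i)+\int(p_A-1)^+\,d\eta_{\kappa^*}.
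\]
We have $v(A)\le V(z_A)$, with equality for singletons and for $A=I$. Hence the core of the cooperative game $A\mapsto V(z_A)$, including its Shapley value, consists of limits of equilibrium payoffs.
\end{corollary}

\begin{remark}\label{deadline}
It matters that the tariff has no known last day. Suppose instead that it ends at a fixed date $H$, and that $\beta_iZ\int_0^He^{-rt}dt<k_i$ for every investor. Nobody builds after $H$. If a Nash equilibrium involved any investment, there would be a last window in which some member builds with positive probability. That member could cancel its installations from this window on without reducing those of the others, and it would gain. So nothing is built, however short the lag.
\end{remark}

\subsection{Upper-level problem: the coordinator's sharing rule}

Without the incentive nobody invests, so the disagreement gains are zero. We let the coordinator choose the shares and recommend an equilibrium. Its value $F_\Delta$ is the supremum of the Nash product $\prod_{i\in N}J_i$ over sharing rules and subgame-perfect equilibria. In this subsection we assume $Z>\rho\min_ik_i$, since otherwise $z\le1$ for every rule.

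\begin{proposition}\label{upper}
We have $F_\Delta\le F^*$ for every $\Delta>0$, and $F_\Delta\to F^*$ as $\Delta\to0$, where
\begin{equation}\label{F}
F^*:=\max\Big\{\prod_{i\in N}J_i(\kappa,c):\ \beta\text{ a sharing rule},\ \kappa\in(0,1],\ c\in\B_\kappa\Big\}.
\end{equation}
For fixed $\kappa$, the feasible pairs $(\beta,c)$ form a convex set, on which the logarithm of the objective is concave.
\end{proposition}

The ideal outcome is the first best, divided equally. To find when it can be reached, fix a cost level $k<Z/\rho$ and define
\begin{equation}\label{phi}
z_0:=\frac Z{\rho k},\qquad \Sigma:=kV(z_0),\qquad\phi:=\frac{m-1}{m+az_0},\qquad n_0:=\frac{(m+a)z_0}{m+az_0}.
\end{equation}
When $k=\min_ik_i$, the number $\Sigma$ is the first-best surplus, that is, the largest possible value of $\sum_{i\in N}J_i$. Note that $1<n_0<1+m/a$ at any tariff.

\begin{theorem}\label{rent}
Let Assumption \ref{Ass} hold, let $A:=\{i\in I:k_i\le k\}$, and let $(x_i)_{i\in N}$ be positive fractions with sum one.
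\begin{itemize}
\item[1.] If $k=\min_ik_i$ and $(x_i\Sigma)_{i\in N}\in\mathcal E(\beta)$ for some $\beta$, then $x_A\ge\phi$.
\item[2.] If $|A|\ge n_0$, $x$ is constant on $A$ and $x_A\ge\phi$, then there are $\beta$ and $J\in\mathcal E(\beta)$ with $J_i\ge x_i\Sigma$ for all $i\in N$.
\end{itemize}
In particular, if $k=\min_ik_i$ and $|A|\ge n_0$, then $F^*=(\Sigma/n)^n$ if and only if $|A|/n\ge\phi$.
\end{theorem}

\begin{remark}
The shares used in part 2 are
\begin{equation}\label{shares}
\beta_i=\frac{a(z_0-1)}{1+az_0}\,x_i+\frac{1+a}{1+az_0}\cdot\frac{\mathbf 1_{\{i\in A\}}}{|A|}.
\end{equation}
The second term refunds the builders at cost $k$, and the first divides the surplus. The builders must keep a rent because the first units are more valuable than the later ones. A share that keeps them building the later units overpays them for the first.
\end{remark}

We close with two investors, the case considered in \cite{AFV}.

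\begin{proposition}\label{two}
Let $N=I=\{1,2\}$ and $k_1<k_2$. At every solution of \eqref{F}, $\kappa=\kappa^*$ and
\[
J_1=k_1V(z_1),\qquad J_2=k_2\big(V(z_1+z_2)-V(z_1)\big).
\]
The optimal shares are those that maximize the product of these two expressions, and they satisfy $\beta_1>1/2$.
\end{proposition}

The interior equilibria of \cite{AFV} require shares proportional to the net costs, which favors the more expensive member. With gradual investment, the larger share goes to the cheaper member, who in exchange is held to its stand-alone value.

\section{Model application}

\subsection{The frontier for three investors}

Take a martingale demand with $d=1$, $\sigma_d=0.3$ and $\rho=0.09$ in yearly units. Then $m=2$, $a=1$, $Q_\kappa=2\kappa-\kappa^2$, $C_\kappa=2\kappa$, and $V(z)=(z-1)^2/z$ for $z\ge1$. Consider three investors with $k_i=1$ and $z_i=1$. They would build nothing in the one-shot game.

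Here $p_i(x)=1-2x/3$ on $[0,1]$, $\kappa^*=2/3$ and $\bar\kappa=1$. Each pair has $v=4/9$, against a cooperative value of $V(2)=1/2$. The efficient payoffs in $\mathcal E(\beta)$ are therefore the divisions of $4/3$ with $0\le J_i\le8/9$. The cooperative core imposes the stricter bound $J_i\le5/6$.

At ratio $\kappa$, the largest payoff of member 1 in $\K$ is $2\kappa-\kappa^2$ for $\kappa\le3/4$, and $4\kappa-3\kappa^2-3/8$ for $\kappa\ge3/4$. Its maximum is $15/16$, attained only at $\kappa=3/4$. Thus $(15/16,3/16,3/16)$ lies on the frontier and involves over-investment, even though member 1 builds nothing.

\subsection{Sensitivity of the builders' rent}

Table \ref{tab} evaluates \eqref{phi}. Its last row uses the demand, the rates and the tariff calibrated in \cite{AFV}, with the net cost frozen at its initial value for biogas, $24{,}000$ euro/MW. In the second row, two investors and ten pure consumers can divide the first-best surplus equally, in the limit of a short lag.

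\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$m$ & $a$ & $z_0$ & $\kappa(z_0)$ & $\phi$ & $\lceil n_0\rceil$\\
\hline
2 & 1 & 2 & 0.50 & 1/4 & 2\\
2 & 1 & 4 & 0.75 & 1/6 & 2\\
2 & 1 & 10 & 0.90 & 1/12 & 3\\
1.0168 & 0.0168 & 341 & 0.84 & 0.0025 & 53\\
\hline
\end{tabular}
\caption{First-best ratio, least fraction of the surplus left to the builders, and a number of builders sufficient to attain it}
\label{tab}
\end{table}

\section{Conclusions}

When members invest gradually and observe each other with a short lag, the best agreements they can keep are described by their stand-alone shadow prices. This description holds for every constant sharing rule. It supports the allocations in the cooperative core, it bounds what pure consumers can receive at the first best, and it makes the coordinator's problem finite-dimensional. It also shows that announcing a fixed end to the incentive can undo cooperation entirely.

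The results say what some equilibrium achieves, so they rely on the coordinator to select it. They are exact only in the limit of a vanishing lag, although the upper bound holds at every lag. We have not covered the capacity bounds or the random prices of \cite{AFV}, nor technologies with different hourly profiles. Each of these adds state variables to the stand-alone problem, and the frontier remains to be found in those cases.

\appendix
\section{Appendix}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{stop}]
By the strong Markov property and the lack of memory of $T$,
\[
R_h(y,\tau)=\E\Big[h\Big(y\big/\sup_{\tau\le t\le T}D(t)\Big);\ \tau<T\Big].
\]
The supremum is at most $dM$ and is nonincreasing in $\tau$, which gives part 1. For $\tau=\tau_y^\kappa$, the event $\{\tau<T\}$ is $\{y<\kappa dM\}$, and on it the supremum equals $dM$. This gives part 2. Integrating part 2 over $y$ and using $d\,\E[M]=L$ gives part 3.
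\end{proof}

\begin{proof}[Proof of Lemma \ref{alone}]
Let $h=z_i\hat u-1$. As in \eqref{units}, the payoff is $z_i\int_0^yu(y'/d)\,dy'+\int_y^\infty R_h(y',\tau_{y'})\,dy'$. By Lemma \ref{stop}, the last integrand is at most $o_i(y'/d)$, with equality for $\tau^{\kappa_i}_{y'}$. This proves the formula for $S_i$ and the optimality of the stated plan. Part 3 of that lemma gives $S_i(d,0)=L\int_0^{\kappa_i}h=V(z_i)$.

If $z_i\le1$, then $o_i=0$. If $z_i>1$, then $o_i(\kappa_i)=z_iu(\kappa_i)-1=a(z_i-1)/(m+a)$. For $x>\kappa_i$, only the event $\{M>x/\kappa_i\}$ contributes to $o_i(x)$. It has probability $(\kappa_i/x)^m$, and conditionally on it $\kappa_iM/x$ has the law of $M$. This gives \eqref{o}.

Finally, $\min(z_i\hat u,1)$ is continuous and nonincreasing, equals $1$ on $[0,\kappa_i)$, and is strictly decreasing on $(\kappa_i,1)$. Since $M$ has a positive density on $(1,\infty)$, the properties of $p_i$ follow.
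\end{proof}

\subsection{Proofs for the lower-level problem}

\begin{proof}[Proof of Proposition \ref{nec}]
Each investor can secure zero by never building. Since $Q$ is bounded, equilibrium costs are finite. Write $dY_i=H_i\,dY$ with optional densities $H_i\ge0$ that sum to one \cite[Proposition I.3.13]{JS}, and set $\alpha_i^y:=H_i(\tau_y)$. A change of variables gives $Y_i(t)=\int_0^{Y(t)}\alpha_i^y\,dy$ and $C(Y_i)=c_i$. It remains to prove \eqref{tail}.

Fix $i$ and $y$. Let member $i$ build its part of the units below $y$ and then act alone:
\[
\tilde Y_i(t):=\int_0^{\min(y,Y(t))}\alpha_i^{y'}dy'+\mathbf 1_{\{t\ge\tau_y\}}\Big(\kappa_i\sup_{\tau_y\le s\le t}D(s)-y\Big)^+ .
\]
This plan equals $Y_i$ before $\tau_y$. The others react only to the strict past, so their plans are unchanged up to and including $\tau_y$. From then on, total capacity is at least $\max(y,\kappa_i\sup_{\tau_y\le s\le t}D(s))$, whatever they do. The deviation is not profitable, so \eqref{units} and \eqref{S} give
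\[
\int_y^\infty\E\Big[e^{-\rho\tau_{y'}}\big(z_iu(y'/D(\tau_{y'}))-\alpha_i^{y'}\big)\Big]dy'\ \ge\ \int_y^\infty\E\big[e^{-\rho\tau_y}o_i(y'/D(\tau_y))\big]dy' .
\]
Apply part 1 of Lemma \ref{stop} with $h=(z_i\hat u-1)^+$. It shows that the right side does not increase when $\tau_y$ is replaced by the later time $\tau_{y'}$. Since $p_i=z_iu-o_i$, we obtain \eqref{tail}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dom}]
Fix numbers $\gamma_i\ge0$ for $i\in I$, and $\Gamma>0$ with $\Gamma\ge\sum_i\gamma_iz_i$. We first maximize $\Gamma Q(Y)-\sum_i\gamma_ic_i$ over acceptable schedules. For $\nu\ge0$ let
\[
h_\nu(x):=\Gamma\hat u(x)+\sum_{i\in I}(\nu-\gamma_i)^+\min(z_i\hat u(x),1)-\nu .
\]
This function is nonincreasing in $x$, strictly so on $[0,1]$, and
\[
\bar h_\nu=\Gamma u+\sum_{i\in I}(\nu-\gamma_i)^+p_i-\nu .
\]

\textit{Step 1: choice of the ratio.} Since $z\hat u(\bar\kappa)<1$, we can fix $\bar\nu>\max_i\gamma_i$ with $h_{\bar\nu}(\bar\kappa)<0$. For $x\le\bar\kappa$ define
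\[
\mathcal N(x):=\Big\{\nu\in[0,\bar\nu]:\ \sum_{\gamma_i<\nu}p_i(x)\le1\le\sum_{\gamma_i\le\nu}p_i(x)\Big\}.
\]
This is a nonempty interval, and the graph of $\mathcal N$ is compact. Its least element $\nu(x)$ is one of the $\gamma_i$ and is nondecreasing in $x$.

At $x=\kappa^*$ we have $z_i\hat u(\kappa^*)=z_i/z$. Hence, for every $\nu$,
\[
h_\nu(\kappa^*)\ge\sum_i\big(\gamma_i+(\nu-\gamma_i)^+\big)\frac{z_i}{z}-\nu\ge0 .
\]
At $x=\bar\kappa$ there is $\nu\in\mathcal N(\bar\kappa)$ with $h_\nu(\bar\kappa)\le0$. Indeed, if $\bar\kappa=1$, then $h_\nu(1)=-\nu$. If $\bar\kappa<1$, then $p_I(\bar\kappa)=1$, so $\bar\nu\in\mathcal N(\bar\kappa)$.

Consider the set of $x\in[\kappa^*,\bar\kappa]$ with $h_\nu(x)\ge0$ for some $\nu\in\mathcal N(x)$, and the analogous set with $h_\nu(x)\le0$. Both are closed and nonempty, and they cover the interval. They therefore share a point $\kappa$. As $\mathcal N(\kappa)$ is an interval, it contains $\nu^*$ with $h_{\nu^*}(\kappa)=0$.

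\textit{Step 2: the upper bound.} Put $\nu_y:=\nu(y/d)$ for $y<\kappa d$ and $\nu_y:=\nu^*$ for $y\ge\kappa d$. Each function $y\mapsto(\nu_y-\gamma_i)^+$ is a nonnegative, nondecreasing step function. A nonnegative combination of the inequalities \eqref{tail} therefore gives
\[
\int_0^\infty(\nu_y-\gamma_i)^+\,\E\Big[e^{-\rho\tau_y}\big(p_i(y/D(\tau_y))-\alpha_i^y\big)\Big]dy\ge0 .
\]
We add these terms to the objective. Using $\gamma_i+(\nu_y-\gamma_i)^+\ge\nu_y$ and then Lemma \ref{stop}, we get
\begin{equation}\label{dual}
\Gamma Q(Y)-\sum_i\gamma_ic_i\ \le\ \int_0^\infty R_{h_{\nu_y}}(y,\tau_y)\,dy\ \le\ \int_0^\infty\E\big[h^+_{\nu_y}(y/(dM))\big]dy .
\end{equation}

\textit{Step 3: the bound is attained.} Take the threshold plan $\kappa$, with a greedy rule $\alpha$ that orders the investors by increasing $\gamma_i$. For any $\nu\in\mathcal N(x)$, this rule gives $\alpha_i(x)=p_i(x)$ if $\gamma_i<\nu$, and $\alpha_i(x)=0$ if $\gamma_i>\nu$. So the first inequality in \eqref{dual} is an equality.

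For the second inequality we use part 2 of Lemma \ref{stop}. If $y\ge\kappa d$, the integrands agree because $h_{\nu^*}$ is nonincreasing and vanishes at $\kappa$. For $y<\kappa d$, note that $z\hat u(\kappa)\le1$, so $h_\nu(\kappa)$ is nonincreasing in $\nu$. Since $\nu_y\le\nu^*$, we have $h_{\nu_y}\ge0$ on $[0,\kappa]$, and the integrands agree again.

Thus the maximum is attained by a threshold plan with ratio $\kappa\in[\kappa^*,\bar\kappa]$ and with $c\in\B_\kappa$. No threshold plan with another ratio $\kappa'\in(0,1]$ attains it. Indeed, for $y>d$ the variable $y/(dM)$ falls between $\kappa$ and $\kappa'$ with positive probability. Since $h_{\nu^*}$ is strictly decreasing there, the second inequality in \eqref{dual} is strict. The choice $\Gamma=1$, $\gamma=0$ proves $Q(Y)\le Q_{\bar\kappa}$.

\textit{Step 4: domination.} Let $J$ be the payoff of an acceptable schedule. For $\omega\in\R_+^N\setminus\{0\}$, take $\gamma_i=\omega_ik_i$ and $\Gamma=(Z/\rho)\sum_{i\in N}\omega_i\beta_i$. The previous steps show that $\omega\cdot J\le\max_{J'\in\K}\omega\cdot J'$, and that all maximizers in $\K$ have the same ratio.

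By separation, $J\le J'$ for some $J'$ in the convex hull of $\K$. We may take $J'$ Pareto maximal in that hull. It then maximizes some $\omega\in\R_+^N\setminus\{0\}$ over the hull, so it is a convex combination of maximizers in $\K$. These have a common ratio $\kappa$. Since $\B_\kappa$ is convex, $J'\in\K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In a Nash equilibrium,
\[
0\le\sum_{i\in I}J_i/k_i=\int_0^\infty\E\big[e^{-\rho\tau_y}\big(zu(y/D(\tau_y))-1\big)\big]dy .
\]
Since $u<1$ on $(0,\infty)$, this forces $Y=0$ when $z\le1$. For $z>1$, part 1 follows from Propositions \ref{nec} and \ref{dom}. We now prove part 2, dividing the payoff of each investor by $k_i$ throughout.

\textit{Step 1: strict quotas.} The target is $J(\kappa,\int\alpha\,d\eta_\kappa)$, where $\alpha$ is a convex combination of greedy rules. Such a rule is continuous on $[0,\bar\kappa]$. After an arbitrarily small change of the target we may assume $\kappa^*\le\kappa<\bar\kappa$, so that $p_I>1$ on $[0,\kappa]$. Mixing $\alpha$ with a small multiple of the rule $(p_i/p_I)_{i\in I}$ preserves \eqref{quota} and gives
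\[
\epsilon_0:=\min_{i\in I}\big(p_i(\kappa)-\alpha_i(\kappa)\big)>0 .
\]

From now on $(d,y)$ denotes an arbitrary current demand and total capacity. We measure all errors against
\[
\psi(d,y):=\int_{\max(y,\kappa d)}^\infty\Big(\frac{\kappa d}{y'}\Big)^mdy'=\frac{\kappa d}{m-1}\,\xi^{1-m},\qquad\xi:=\max\Big(1,\frac y{\kappa d}\Big).
\]
Since $\xi^{m-1}(M_t-\xi)^+\le(M_t^m-1)/m$, we have
\begin{equation}\label{small}
\E\big[(\kappa dM_t-\max(y,\kappa d))^+\big]\le e(t)\,\psi(d,y),
\end{equation}
where $e(t):=\E[M_t^m]-1$ tends to zero with $t$.

\textit{Step 2: a gradual start.} For $\delta>0$ let $\kappa_\delta(s):=\kappa\min(1,s^+/\delta)$. A \textit{state} is a triple $(s,d,y)$ with $s\ge-\delta$ and $y\ge\kappa_\delta(s)d$, where $s$ is a clock. From a state, the \textit{ramp plan} is
\[
Y(t)=\max\Big(y,\ \sup_{t'\le t}\kappa_\delta(s+t')D(t')\Big),\qquad dY_i(t)=\alpha_i(\kappa_\delta(s+t))\,dY(t).
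\]
It is continuous, and its continuation at time $t$ is the ramp plan from the state $(s+t,D(t),Y(t))$. It installs a unit $y'>y$ at a time $\tau_{y'}$ with $y'/D(\tau_{y'})=\kappa_\delta(s+\tau_{y'})$.

For a continuous $g$ on $[0,\kappa]$, let
\[
\Phi_g:=\int_y^\infty\E\big[e^{-\rho\tau_{y'}}g(y'/D(\tau_{y'}))\big]dy',
\]
and let $\Phi_g^0$ be the same expression with $\tau_{y'}^\kappa$ in place of $\tau_{y'}$. We claim that, uniformly over all states,
\begin{equation}\label{ramp}
|\Phi_g-\Phi_g^0|\big/\psi(d,y)\to0\qquad\text{as }\delta\to0 .
\end{equation}
The ramp is complete by time $2\delta$. For $y'>\max(y,\kappa d)$, the two installation times therefore agree unless $\kappa dM_{2\delta}>y'$. By \eqref{small}, these units contribute at most $2\|g\|_\infty e(2\delta)\psi$.

The remaining units are $y'=xd$ with $y/d<x<\kappa$. They exist only if $y<\kappa d$, and then $\psi=\kappa d/(m-1)$. Put $X(t):=D(t)/d$. If $\kappa X(2\delta)>x$, such a unit is installed by time $2\delta$. Its error is thus at most
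\[
\E\Big[\sup_{t\le2\delta}\big|e^{-\rho t}g\big(\min(x/X(t),\kappa)\big)-g(x)\big|\Big]+2\|g\|_\infty\Prob\big(\kappa X(2\delta)\le x\big).
\]
This bound does not depend on the state. It is at most $4\|g\|_\infty$ and tends to zero for each $x<\kappa$. Integrating over $x$ proves \eqref{ramp}.

\textit{Step 3: the gain from cooperation.} Let $g_i:=z_iu-\alpha_i$. The value of the ramp plan to investor $i$ is
\[
G_i(s,d,y)=z_i\int_0^yu(y'/d)\,dy'+\Phi_{g_i}.
\]
We compare $\Phi^0_{g_i}$ with the last integral in \eqref{S}. For $y'<\kappa d$, its integrand is $g_i(y'/d)\ge o_i(y'/d)$. For $y'\ge\kappa d$, its integrand is $g_i(\kappa)(\kappa d/y')^m$, while $o_i(y'/d)=o_i(\kappa)(\kappa d/y')^m$ by \eqref{o}, because $\kappa\ge\kappa^*>\kappa_i$. The difference of the two integrals is therefore at least $\epsilon_0\psi$. By \eqref{ramp}, we can fix $\delta$ so small that
\begin{equation}\label{slack}
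G_i(s,d,y)\ge S_i(d,y)+\tfrac12\epsilon_0\,\psi(d,y)\qquad\text{for all }i\in I\text{ and all states.}
\end{equation}
Applying \eqref{ramp} to $u$ and to each $\alpha_i$, we also make the payoffs of all members from the initial state $(0,d,0)$ as close to the target as we wish.

Next, $Y(\Delta)-y\le(\kappa_\delta(s+\Delta)dM_\Delta-y)^+$. If $y\ge\kappa d$, we can apply \eqref{small} directly. If $y<\kappa d$, this quantity is at most $\kappa d(M_\Delta-1)+\kappa d\Delta/\delta$. In both cases
\[
\E[Y(\Delta)-y]\le\big(e(\Delta)+(m-1)\Delta/\delta\big)\,\psi(d,y).
\]
Hence there is $\Delta_0\in(0,\delta]$ such that, for all $\Delta\le\Delta_0$, all investors and all states,
\begin{equation}\label{IC}
G_i(s,d,y)\ge S_i(d,y)+z_i\,\E[Y(\Delta)-y].
\end{equation}

\textit{Step 4: the strategies.} For $j\in I$ and any $(d,y)$, let $P_j(d,y)$ be the least $P\ge0$ such that
\begin{equation}\label{fine}
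G_j(-\Delta,d,y+P)-P=S_j(d,y).
\end{equation}
The left side is continuous in $P$, exceeds the right side at $P=0$ by \eqref{slack}, and tends to $-\infty$. So $P_j$ exists. Both $G_j(-\Delta,\cdot,\cdot)$ and $S_j$ are homogeneous of degree one and continuous in $y$, hence jointly continuous. Thus $P_j$ is lower semicontinuous, and in particular Borel.

The investors start with the ramp plan at clock $s=0$, and keep to the current plan as long as no departure from it is published. Suppose that at $t_\ell$ some investors are seen to have departed from it during the last window. Let $j$ be the one with the lowest index. Then $j$ must install $P_j(D(t_\ell),Y(t_\ell-))$ at time $t_\ell$, and the ramp plan restarts from the resulting capacity with clock $s=-\Delta$. In particular, nothing else is to be built in that window. The same rule applies to departures from this new plan. By \eqref{fine}, the continuation value of $j$ is exactly its stand-alone value.

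\textit{Step 5: no deviation is profitable.} Consider first an investor $i$ who deviates in one window and conforms afterwards.

Suppose that this window begins $i$'s own punishment. The others build nothing in it, and any departure leaves $i$ with its stand-alone value at the next date. From the first departure on, $i$ thus obtains at most its stand-alone value. Conforming gives at least this much, by \eqref{fine} at the start of the window and by \eqref{slack} once the required installation has been made.

In any other window, let $\theta$ be the first time at which $i$ departs from the plan. On the event that $\theta$ lies in the window, let $(s,d,y)$ be the prescribed state at $\theta$, including any installation made by a punished member at the start of the window. Conforming gives $G_i(s,d,y)$. After the deviation, the others follow the ramp plan until the next date, and $i$ then receives its stand-alone value. By Lemma \ref{alone}, the deviation therefore pays
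\[
z_iQ(y+\tilde Y+\Xi)-C(\tilde Y)
\]
for some plan $\tilde Y$ of member $i$, where $\Xi$ is what the others install in the rest of the window. Adding $\Xi$ raises $Q$ by at most $\E[\Xi(\infty)]$. This is at most the expected growth of the ramp plan over a time $\Delta$. By \eqref{IC}, the deviation is not profitable.

By backward induction, no deviation confined to finitely many windows is profitable after any history. Continuation values under our strategies are nonnegative. An arbitrary deviation earns at most $z_i\rho\,\E\int_{t_\ell}^\infty e^{-\rho t}D(t)\,dt$ after $t_\ell$, and this tends to zero as $\ell\to\infty$. So no deviation is profitable, and the profile is subgame perfect.

The final inclusions follow from parts 1 and 2, because $\K-\R^N_+$ is closed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{core}]
By \eqref{QC}, the function $zQ_\kappa-C_\kappa$ equals $V(z)$ only at $\kappa=\kappa^*$. By Theorem \ref{main} and \eqref{eff}, the vectors in question are thus $(z_iQ_{\kappa^*}-c_i)_{i\in I}$ with $c\in\B_{\kappa^*}$. By \eqref{B}, they form the core of the supermodular game
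\[
z_AQ_{\kappa^*}-f_{\kappa^*}(A)=\int\big(o_A+(p_A-1)^+\big)\,d\eta_{\kappa^*}.
\]
This equals $v(A)$, because $\int o_i\,d\eta_\kappa=V(z_i)$ for $\kappa\ge\kappa_i$ by Lemma \ref{stop}.

The integrand is also $\max(z_Au-1,o_A)$, which is at most $\bar h$ for $h=(z_A\hat u-1)^+$. Lemma \ref{stop} then gives $v(A)\le V(z_A)$. Equality holds for singletons because $p_i\le1$, and for $I$ because $f_{\kappa^*}(I)=C_{\kappa^*}$. Finally, $V$ is a supremum of affine functions and vanishes on $[0,1]$. Hence $A\mapsto V(z_A)$ is a convex game, and its core contains its Shapley value \cite{Sh}.
\end{proof}

\subsection{Proofs for the upper-level problem}

\begin{proof}[Proof of Proposition \ref{upper}]
Every factor in \eqref{F} is nonnegative, since $c_i\le\int p_i\,d\eta_\kappa\le z_iQ_\kappa$. If we allow zero shares and $\kappa=0$, the feasible set is compact, so the maximum exists. It is positive: choose $\beta$ with $z>1$, $\kappa=\kappa^*$ and $\alpha_i=z_i/z$. A maximizer therefore has positive shares and $\kappa>0$.

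Theorem \ref{main} gives $F_\Delta\le F^*$. Conversely, a feasible point has $1\le p_I(\kappa)\le zu(\kappa)<z$, and it is the payoff of an acceptable schedule. By Proposition \ref{dom} it is dominated by a point of $\K$. Part 2 of Theorem \ref{main} then gives $F_\Delta\to F^*$.

Each $p_i(x)$ is concave in $\beta_i$, so each $f_\kappa(A)$ is concave in $\beta$. The factors are linear in $(\beta,c)$. This proves the last statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rent}]
Write $\kappa_0:=\kappa(z_0)$, $Q:=Q_{\kappa_0}$ and $C:=C_{\kappa_0}$. From \eqref{u} and \eqref{QC},
\[
u(\kappa_0)=\frac1{n_0},\qquad\frac{z_0Q}C=\frac{1+az_0}{1+a},\qquad\frac{V(z_0)}C=\frac{a(z_0-1)}{1+a}.
\]
Since $(1+az_0)(m+a)-(1+a)(m+az_0)=a(m-1)(z_0-1)$, it follows that
\begin{equation}\label{id}
n_0Q-C=\phi\,V(z_0).
\end{equation}

In part 1, the given vector is dominated by some $J(\kappa,c)\in\K$. The total payoff of the latter is at most $k(z_0Q_\kappa-C_\kappa)\le\Sigma$. The two vectors are therefore equal, $\kappa=\kappa_0$ and $c_A=C$. Now $C\le f_{\kappa_0}(A)$, and $\eta_{\kappa_0}$ has total mass $C$ and an atom at $\kappa_0$. Hence $1\le p_A(\kappa_0)\le z_Au(\kappa_0)$, that is, $z_A\ge n_0$. By \eqref{id}, $x_AV(z_0)=z_AQ-C\ge\phi V(z_0)$.

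In part 2, put $c_i:=C/|A|$ on $A$ and $c_i:=0$ elsewhere. Let $\beta_i:=(x_iV(z_0)+c_i)/(z_0Q)$, which is \eqref{shares}. These shares sum to one, and $J_i(\kappa_0,c)\ge x_i\Sigma$ because $k_i\le k$ on $A$. For $i\in A$, the hypothesis and \eqref{id} give $z_i\ge\beta_iz_0\ge n_0/|A|$. Since also $1\ge n_0/|A|$, for $x\le\kappa_0$ we have
\[
p_i(x)\ge\min(z_i,1)\,u(\kappa_0)\ge1/|A| .
\]
Equal quotas within $A$ thus satisfy \eqref{quota}, and $z\ge n_0>1$. Proposition \ref{dom} and Theorem \ref{main} give the required $J$.

For the last statement, the inequality of arithmetic and geometric means gives $F^*\le(\Sigma/n)^n$, with equality only if the equal division is feasible in \eqref{F}. A feasible equal division is dominated by a point of $\K$, so it belongs to $\K$ because its total is maximal. Parts 1 and 2 now apply with $x_i=1/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
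Write $v_i:=J_i/k_i$. Every point of $\K$ satisfies $v_i\ge\int o_i\,d\eta_\kappa=V(z_i)$ and $v_1+v_2\le V(z)$. By Corollary \ref{core}, the whole segment
\[
\{v_1+v_2=V(z),\ v_1\ge V(z_1),\ v_2\ge V(z_2)\}
\]
is feasible. By Proposition \ref{dom}, a solution of \eqref{F} lies on this segment, so $\kappa=\kappa^*$. It also has $v_1,v_2>0$.

Suppose that $v_1>V(z_1)$. Raise $\beta_1$ until $V(z_1)=v_1$. This happens before $\beta_1=1$, since $v_1<V(z)<V(Z/(\rho k_1))$. Because $k_1<k_2$, the change strictly increases $z$. We can then keep $v_1$ and increase $v_2$, which is a contradiction. So the solution is the stated endpoint. That endpoint is feasible whenever $z>1$, so the optimal shares are those that maximize its product.

Up to a constant factor, this product is
\[
\beta_1(1-\beta_1)\cdot\frac{V(z_1)}{z_1}\cdot\frac{V(z)-V(z_1)}{z-z_1}.
\]
It is positive exactly when $z_1>1$, and there the second factor has a positive derivative in $\beta_1$. The third factor is nondecreasing, because $V$ is convex and both $z_1$ and $z$ increase with $\beta_1$. Wherever the product is positive and $\beta_1\le1/2$, its derivative is therefore positive. Every maximizer has $\beta_1>1/2$.
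\end{proof}

\end{document}
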